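# Optimal Relevance Tests for Trustworthy Regression Given a Discrete Context

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing a feature can invalidate prediction intervals without changing the predicted mean. Higher moments of the label can reveal such features, but no fixed number of moments suffices, whereas the mean suffices for binary labels. We ask whether trustworthy regression therefore needs more data than classification. We assume that the retained features take at most $m$ joint values. The label and the candidate feature are real-valued and otherwise arbitrary. For $\varepsilon$ below an absolute constant, we determine up to absolute factors how many samples are needed to distinguish conditional independence from an average coverage error $\varepsilon$. The error is measured on threshold splits of the feature, for prediction sets made of $K$ intervals. For $K=1$ the answer is the same as for a binary label and a binary feature, without even a logarithmic loss. It is attained by a rank test. For two-dimensional labels and rectangular prediction sets, this equivalence fails by a polynomial factor at $\varepsilon=m^{-3/8}$.

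**Keywords:** Feature selection · Feature relevance · Trustworthy regression · Conditional independence · Sample complexity

## 1 Introduction

A regression model used for critical decisions should report which labels are plausible, and feature selection should preserve this information. Hinder, Brinkrolf and Hammer [8] showed that selection based on the mean squared error does not. For binary labels the conditional mean captures all relevance. For real labels they recover relevance from the whole sequence of conditional moments, under Carleman's condition.

These are statements about the population. They leave open whether the gap between classification and regression is also a statistical one. A real label has a continuum of quantiles, and a feature may affect a different narrow range of them for each value of the retained features. If each of these values is seen only a few times, the affected ranges cannot be located.

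In this contribution, we settle the question when the retained features take at most $m$ joint values. We measure the relevance of a further feature by the coverage error that one split on it can expose, for prediction sets consisting of $K$ intervals. For $\varepsilon$ below an absolute constant, detecting an error $\varepsilon$ takes

$$
\Theta\left(\frac{\sqrt{mK}}{\varepsilon^2}+\frac{(mK)^{4/5}}{\varepsilon^{6/5}}+\min\left\{\frac{m^{7/8}K^{1/2}}{\varepsilon},\ \frac{m^{6/7}K^{4/7}}{\varepsilon^{8/7}},\ \frac m\varepsilon\right\}\right)\tag{1}
$$

samples. No density, smoothness or moment assumption is made on the label or the candidate feature.

For $K=1$, (1) reduces to the known optimal rate for two binary variables [3]. Checking all quantiles of an arbitrary real label thus costs only a constant factor more than checking one class probability. For $m=1$, it reduces to the optimal rate for comparing two distributions on unions of intervals [6]. We also show that the equivalence with classification fails for two-dimensional labels.

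We first recall coverage as a certainty measure (Sect. 2) and derive a notion of relevance from it (Sect. 3). We then review known tests (Sect. 4), prove matching upper and lower bounds (Sect. 5), apply them to feature selection (Sect. 6), and conclude (Sect. 7).

## 2 Trustworthy Regression

Let $Y$ be the label and $Z$ the vector of retained features, which we call the *context*. A model reports a set $S_z$ with *coverage* $\mathbb P(Y\in S_z\mid Z=z)$. The reported coverage is misleading if a discarded feature identifies a large subgroup whose coverage is different.

*Intervals:* Quantiles and prediction intervals correspond to the case where $S_z$ is one interval, possibly unbounded.

*Unions of Intervals:* For multimodal labels, as in the bimodal example of [8], one interval per mode is more informative. We write $\mathcal S_K$ for the unions of at most $K$ intervals.

No finite list of conditional means determines coverage, as a standard example shows.

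*Example 1.* Take any label transformations $\varphi_1,\dots,\varphi_d$ and $d+2$ distinct points. Some nonzero signed measure on these points annihilates $1,\varphi_1,\dots,\varphi_d$. Use its normalized positive and negative parts as the laws of $Y$ given a fair coin $X$. Then no $\mathbb E[\varphi_j(Y)\mid X]$ depends on $X$. Yet a set in $\mathcal S_{d+1}$ has coverage one for one value of $X$ and zero for the other.

## 3 Feature Relevance

### 3.1 Relevance as Conditional Dependence

A feature $X_i$ is *relevant* if $Y\not\perp\!\!\!\perp X_i\mid X_R$ for some set $R$ of other features [9]. The basic step of a selection method is to decide this for one pair $(i,R)$. We write $X=X_i$ and $Z=X_R$, and assume that $X,Y\in\mathbb R$ and $Z\in\{1,\dots,m\}$. The whole distribution is unknown, including the probabilities $p_z=\mathbb P(Z=z)$.

### 3.2 Relevance for Coverage

**Definition 1.** *The* coverage relevance *of $X$ is $\rho_K=\sum_zp_ze_z$, where*

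$$
e_z=\sup_{x\in\mathbb R,\ S\in\mathcal S_K}\big|\mathbb P(X\le x,Y\in S\mid z)-\mathbb P(X\le x\mid z)\,\mathbb P(Y\in S\mid z)\big|.
$$

The expression inside the supremum is the size of the subgroup $\{X\le x\}$ times its coverage error. The split and the set may both depend on $z$. We have $\rho_K=0$ if and only if $Y\perp\!\!\!\perp X\mid Z$. For binary $X$,

$$
2\rho_K=\mathbb E\sup_{S\in\mathcal S_K}\big|\mathbb P(Y\in S\mid X,Z)-\mathbb P(Y\in S\mid Z)\big|.
$$

**Definition 2.** *The* sample complexity *$n^*(m,K,\varepsilon)$ is the least number of i.i.d. samples with which some randomized test distinguishes $\rho_K=0$ from $\rho_K\ge\varepsilon$, with error probability at most $1/3$ under every such distribution.*

## 4 Relevance Tests

We recall the closest earlier results and the ideas we take from them.

*Discrete Variables.* Canonne, Diakonikolas, Kane and Stewart [3] test conditional independence against laws at total variation distance $\varepsilon$ from it. For binary $X$ and $Y$, they prove that the sample complexity has order

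$$
n_{\rm bin}(m,\varepsilon)=\max\left\{\frac{\sqrt m}{\varepsilon^2},\ \min\left\{\frac{m^{7/8}}{\varepsilon},\frac{m^{6/7}}{\varepsilon^{8/7}}\right\}\right\}.
$$

Their upper bounds for larger alphabets grow polynomially with the alphabet sizes. As they do, we add up unbiased estimates of squared distances over the contexts.

*Unions of Intervals.* Diakonikolas, Kane and Nikishkin [6] show that comparing two distributions on $\mathcal S_K$ takes $\Theta(\sqrt K/\varepsilon^2+K^{4/5}/\varepsilon^{6/5})$ samples. There is no context in this problem. We borrow their separation of long and short intervals, their Ramsey reduction to rank tests, and the idea of their hard instance. The two-dimensional instance we use is due to Diakonikolas, Kane and Liu [5]. Hiding light components among heavy ones follows [4, 6].

*Continuous Variables.* Uniformly valid tests have no power if the context is continuous and unrestricted [12]. Minimax rates are known under smoothness assumptions [10], and the rank coefficient of [1] is consistent without them. For contexts with few samples we use the four-point statistic of Yanagimoto [13] and of Bergsma and Dassios [2].

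## 5 On the Sample Complexity of Relevance

Denote the three summands of (1) by $n_1,n_2,n_3$. Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

**Theorem 1.** *There is an absolute $\varepsilon_0>0$ such that, for all integers $m,K\ge1$ and all $0<\varepsilon\le\varepsilon_0$,*

$$
c\,(n_1+n_2+n_3)\le n^*(m,K,\varepsilon)\le C\,(n_1+n_2+n_3).
$$

*The upper bound is attained by a test that uses only the ranks of $X$ and $Y$ within each context, with ties broken at random. The lower bound holds already for binary $X$.*

We prove the theorem in Sects. 5.1–5.3. It answers the question from the introduction.

**Corollary 1.** *For $\varepsilon$ below an absolute constant, $n^*(m,1,\varepsilon)$ has order $n_{\rm bin}(m,\varepsilon)$. Restricting both $X$ and $Y$ to be binary changes it by at most a constant factor.*

*Proof.* Let $K=1$. Then $\max(n_1,n_3)=n_{\rm bin}$. If $\varepsilon\ge m^{-1/8}$, then $n_2\le m^{6/7}\varepsilon^{-8/7}=n_3$. Otherwise $n_3=m^{7/8}/\varepsilon$ and $n_2=n_1^{1/5}n_3^{4/5}$. This proves the first claim.

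For binary variables, replacing each conditional law by the product of its marginals moves the joint law by $2\rho_1$ in total variation. Hence a test for $\rho_1\ge\varepsilon$ solves the problem of [3] at distance $2\varepsilon$, and their lower bound applies. ∎

### 5.1 Two Rank Statistics

Fix a context and omit $z$. Put $U=F_X(X-)+\xi\,(F_X(X)-F_X(X-))$, with $\xi$ independent and uniform on $[0,1]$. Define $V$ from $Y$ in the same way, with an independent copy of $\xi$. Both variables are uniform. Their ranks are the ranks of $X$ and $Y$ with random tie-breaking, so they are observable.

Let $\mu$ be the law of $(U,V)$ minus Lebesgue measure. Under independence, $\mu=0$. In general, up to null events, half-lines of $X$ correspond to initial intervals of $U$, and intervals of $Y$ to intervals of $V$. By compactness, there are $u^*$ and intervals $J_1,\dots,J_K$ with disjoint interiors such that

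$$
\sum_i|\mu([0,u^*]\times J_i)|\ge e.\tag{2}
$$

Uniformity of the marginals gives, for disjoint sets $B_i$,

$$
|\mu(A\times B)|\le|B|,\qquad\sum_i|\mu(A\times B_i)|\le2|A|.\tag{3}
$$

We also use that a $1$-Lipschitz function $G$ satisfies

$$
\int_s^tG^2\ge\Big|\int_s^tG^2G'\Big|=\frac{|G(t)^3-G(s)^3|}3\ge\frac{|G(t)-G(s)|^3}{12}.\tag{4}
$$

*The Four-Point Statistic.* Four samples are *concordant* if the two with the smallest $U$ have either the two smallest or the two largest values of $V$. Let $\tau$ be the indicator of this event minus $1/3$.

**Lemma 1.** *Under independence $\mathbb E\tau=0$. In general $\mathbb E\tau\ge e^4/(16K^2)$.*

*Proof.* The first claim holds by symmetry. Put $\Delta(u,v)=\mu([0,u]\times[0,v])$. If $(U,V)$ has a density, Yanagimoto's identity [13] (see also [7]) states that

$$
\mathbb E\tau=12\,\mathbb E\Delta(U,V)^2+24\iint\Delta^2\,du\,dv.
$$

The inequality $\mathbb E\tau\ge24\iint\Delta^2$ extends to all laws with uniform marginals. Indeed, spreading the mass uniformly within the squares of a fine grid preserves the marginals. As the grid is refined, $\Delta$ converges uniformly, and $\mathbb E\tau$ converges because ties have probability zero.

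By (2) and (3), $u^*\ge e/2$, and $\sum_i|\mu([0,u]\times J_i)|\ge e/2$ for $u\in[u^*-e/4,u^*]$. For these $u$, (4) and Hölder's inequality give $\int\Delta(u,v)^2dv\ge(e/2)^3/(12K^2)$. Integrating over $u$ proves the claim. ∎

*The Multiscale Statistic.* Suppose that $8k$ samples are available, where $k=2^h$. All steps below use separate samples. We construct partitions of the $U$-axis as follows.

1. Use $k-1$ samples as cuts. They define $k$ *coarse cells*. For $a=0,\dots,h$, the partition of level $a$ has $2^a$ cells, each consisting of $2^{h-a}$ consecutive coarse cells.
2. Draw $k$ more samples. Cut each coarse cell at the first of them that falls into it, if there is one. This gives the *fine* level, denoted by $a=f$.

Construct partitions of the $V$-axis in the same way. Define resolutions and weights by

$$
r_a=2^a,\qquad\theta_a^{(K)}=\min\{2^a/K,\ K/2^a\}^{1/4}\quad(0\le a\le h),\qquad r_f=k,\qquad\theta_f^{(K)}=1,
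$$

and put $w_{ab}=\theta_a^{(1)}\theta_b^{(K)}\sqrt{r_ar_b}$. Notice that $\sum_a\theta_a^{(K)}\le C$.

Group $4k$ further samples into $2k$ pairs. Fix levels $a,b$ and consider the resulting grid. To a pair $(U,V),(U',V')$, assign the indicator vector of the grid cell of $(U,V)$ minus that of $(U,V')$. Let $\Phi_{ab}$ be the inner product of the average of the first $k$ vectors with the average of the other $k$.

With $I$ and $J$ ranging over the cells of levels $a$ and $b$, set

$$
T=k\sum_{a,b}w_{ab}\Phi_{ab},\qquad d_{ab}=\sum_{I,J}\mu(I\times J)^2,\qquad D=k\sum_{a,b}w_{ab}d_{ab}.
$$

The statistic $T$ depends only on ranks.

**Lemma 2.** *Given all cuts, $T$ has mean $D$ and second moment at most $(2D+\sigma)^2$. Here $\sigma$ is a function of the cuts with $\mathbb E\sigma^2\le C$.*

*Proof.* Fix $a,b$. Let $P$ and $Q$ be the vectors of probabilities and areas of the grid cells, and put $s_{ab}=\|Q\|_2^2$. Each of the $2k$ vectors has mean $P-Q$ and covariance $\Sigma$ with $0\preceq\Sigma\preceq2\operatorname{diag}(P+Q)$. Thus, given the cuts, $\mathbb E\Phi_{ab}=d_{ab}$ and

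$$
(\mathbb E\Phi_{ab}^2)^{1/2}=\big\|(P-Q)(P-Q)^\top+\Sigma/k\big\|_F\le d_{ab}+\frac{2\sqrt{d_{ab}}+4\sqrt{s_{ab}}}k.
$$

We have $2\sqrt{d_{ab}}\le kd_{ab}+1/k$ and $\sqrt{r_ar_b}\le k$. Minkowski's inequality therefore gives the claimed second moment, with

$$
\sigma=\sum_{a,b}\theta_a^{(1)}\theta_b^{(K)}\big(1+4\sqrt{r_ar_bs_{ab}}\big).
$$

A union of $j$ consecutive coarse cells has expected squared length $j(j+1)/(k(k+1))\le2j^2/k^2$. Refinement decreases the sum of squared lengths, and the partitions of the two axes are independent. Hence $\mathbb Es_{ab}\le4/(r_ar_b)$, which gives $\mathbb E\sigma^2\le C$. ∎

The central step is a lower bound on $D$. A narrow dependence is seen only if a fine cut happens to fall inside it. The large weight of the fine level compensates for this small probability. Define

$$
g(t,e)=\min\left\{\frac{te^2}{\sqrt K},\ \frac{t^{5/2}e^3}{K^2},\ \frac{(te)^4}{K^2}\right\}.
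$$

**Lemma 3.** *With probability at least $1/2$ over the coarse cuts, there is a random variable $0\le D'\le D$ such that, given the coarse cuts,*

$$
\mathbb ED'\ge c\,g(k,e),\qquad\operatorname{Var}D'\le C\,\mathbb ED'.
$$

*Proof.* Assume $e>0$. Call a coarse cell *short* if its length is at most $32/k$. The coarse cell containing a fixed point has expected length at most $2/k$. So it fails to be short with probability at most $1/16$.

Discard from (2) each $J_i$ with an endpoint in a cell that is not short. By Markov's inequality, more than half of the sum is lost with probability at most $1/4$. Thus, with probability at least $1/2$, the remaining sum is at least $e/2$ and the cell of $u^*$ is short. Fix such coarse cuts. In a short cell of length $l$, the fine cut has constant sub-probability density

$$
\frac{1-(1-l)^k}l\ge\frac k{1+kl}\ge\frac k{33}.\tag{5}
$$

Let $u$ be the left end of the cell of $u^*$, and split $[0,u^*]$ at $u$. Split each remaining $J_i$ into an interval made of whole coarse cells and at most two pieces inside short cells. One of the four resulting sums satisfies

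$$
\sum_{B\in\mathcal B}|\mu(A\times B)|\ge e/8.\tag{6}
$$

Here $A$ is either $[0,u]$ (*coarse*) or $[u,u^*]$ (*fine*). The family $\mathcal B$ consists either of at most $K$ intervals made of coarse cells (*coarse*) or of at most $2K$ pieces of short cells (*fine*).

For a signed measure $\nu$ on the $V$-axis, put

$$
\|\nu\|^2=\sum_b\theta_b^{(K)}\sqrt{r_b}\sum_{J\text{ of level }b}\nu(J)^2.
$$

A coarse family $\mathcal B$ decomposes into cells, with at most $\min(2K,2^b)$ cells of each level $b\le h$. Since $\min(2K,2^b)\,2^{-b/2}\le2\sqrt K(\theta_b^{(K)})^2$, the Cauchy–Schwarz inequality gives

$$
\Big(\sum_{B\in\mathcal B}|\nu(B)|\Big)^2\le C\sqrt K\,\|\nu\|^2.\tag{7}
$$

The same inequality holds on the $U$-axis with $K=1$.

*The feature axis.* If $A$ is coarse, put $\nu=\mu(A\times\cdot)$. Applying (7) on the $U$-axis to each $\mu(\cdot\times J)$ gives $D\ge ck\|\nu\|^2$.

If $A$ is fine, (3) and (6) give $e/16\le|A|\le32/k$, so $ke\le512$. Let $E$ be the event that this cell has its fine cut $u'$ in $[u^*-e/32,u^*]$. By (5), $\mathbb P(E)\ge cke$. On $E$, put $\nu=\mu([u,u']\times\cdot)$. Since $[u,u']$ is a fine cell, $D\ge k^{3/2}\|\nu\|^2$.

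In both cases $\sum_B|\nu(B)|\ge e/16$, and $\nu$ does not depend on the fine cuts of the $V$-axis.

*The label axis.* If $\mathcal B$ is coarse, (7) gives $\|\nu\|^2\ge ce^2/\sqrt K$.

If $\mathcal B$ is fine, consider a short cell $J$ with left end $v$ and fine cut $v'$. Put $W_J=\nu([v,v'])^2$, or $W_J=0$ if there is no cut. Then $\|\nu\|^2\ge\sqrt k\sum_JW_J$. By (3), the function $t\mapsto\nu([v,t])$ is $1$-Lipschitz. So (4) and (5) give

$$
\mathbb E\Big[\sum_JW_J\,\Big|\,\nu\Big]\ge\frac k{33\cdot12}\sum_{B\in\mathcal B}|\nu(B)|^3\ge\frac{cke^3}{K^2}.
$$

We can therefore choose $D'$ as follows.

| $A$ | $\mathcal B$ | $D'$ | Lower bound on $\mathbb ED'$ |
|---|---|---|---|
| coarse | coarse | $cke^2/\sqrt K$ | $cke^2/\sqrt K$ |
| fine | coarse | $c\,\mathbf 1_E\,k^{3/2}e^2/\sqrt K$ | $ck^{5/2}e^3/\sqrt K$ |
| coarse | fine | $ck^{3/2}\sum_JW_J$ | $ck^{5/2}e^3/K^2$ |
| fine | fine | $\mathbf 1_E\,k^2\sum_JW_J$ | $c(ke)^4/K^2$ |

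It remains to bound the variance. In the first row it is zero. In the second row $D'\le C$, because $ke\le512$. In the fourth row $D'\le C$ as well, because (3) gives $\sum_JW_J\le(2|A|)^2\le C/k^2$.

In the third row, each summand is at most $C$, since $W_J\le(32/k)^2$. Two cells of lengths $l,l'$ both remain uncut with probability $(1-l-l')^k\le(1-l)^k(1-l')^k$. Given which cells are cut, the positions of the cuts are independent and uniform. Hence the $W_J$ have nonpositive covariances, and $\operatorname{Var}D'\le C\,\mathbb ED'$. ∎

### 5.2 The Upper Bound

*Proof of the upper bound in Theorem 1.* Draw a Poisson number of samples with mean $n$. The contexts are then independent, and context $z$ receives $N_z\sim\operatorname{Poisson}(\lambda_z)$ samples, where $\lambda_z=np_z$.

If $N_z\ge4$, compute $\tau_z$ from the first four samples. If $N_z\ge8$, compute $T_z$, taking for $k$ the largest power of two not exceeding $N_z/8$. Quantities left undefined are set to zero. Put $M=\min(m,n)$, so that $\sum_z\mathbb P(N_z\ge1)\le M$.

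The test rejects if $\sum_z\tau_z$ or $\sum_zT_z$ exceeds $c_1\Lambda\sqrt M$. Here $c_1$ is a small absolute constant, and $\Lambda\ge1$ is chosen last. Under conditional independence, both sums have mean zero and variance at most $CM$, by Lemmas 1 and 2. The rejection probability is then at most $C/\Lambda^2$.

*Total signal.* Suppose that $\rho_K\ge\varepsilon$, so that $\sum_z\lambda_ze_z\ge n\varepsilon$. We claim that

$$
\sum_zg(\lambda_z,e_z)\ge2\Lambda\sqrt M\tag{8}
$$

if $n\ge C_\Lambda(n_1+n_2+n_3)$, for a constant $C_\Lambda$ depending only on $\Lambda$. Classify the contexts by the term attaining the minimum in $g$. One class has $\sum\lambda_ze_z\ge n\varepsilon/3$. We sum over this class, using $\sum\lambda_z\le n$ and the fact that it has at most $m$ members.

- In the first class, Cauchy–Schwarz gives $\sum g\ge n\varepsilon^2/(9\sqrt K)$. So $n\ge C_\Lambda n_1$ suffices.
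- In the second class, Hölder's inequality gives $\sum\lambda_ze_z\le(\sum\lambda_z^{5/2}e_z^3)^{1/3}n^{1/6}m^{1/2}$. Hence $\sum g\ge n^{5/2}\varepsilon^3/(27m^{3/2}K^2)$, and $n\ge C_\Lambda n_2$ suffices.
- In the third class, $\lambda_z^{3/2}e_z\le1$ and $e_z\le1$, so $\lambda_ze_z\le1$. This case is therefore impossible if $n>3m/\varepsilon$. Otherwise we use $\sum g\ge(n\varepsilon/3)^4/(m^3K^2)$. Comparing this with $\sqrt m$ and $\sqrt n$ yields the other two terms of $n_3$.

This proves (8).

*Rare contexts.* Suppose that the contexts with $\lambda_z\le16$ contribute at least $\Lambda\sqrt M$ to (8). For them, $\mathbb P(N_z\ge4)\ge c\lambda_z^4$. By Lemma 1, $\sum_z\tau_z$ has mean at least $c\Lambda\sqrt M$. Its variance is at most $M$. So for small $c_1$ and large $\Lambda$, the test rejects with probability at least $1/2$.

*Frequent contexts.* Otherwise, the contexts with $\lambda_z>16$ contribute an amount $\Gamma\ge\Lambda\sqrt M\ge1$. Each has $N_z\ge\lambda_z/2$ with probability at least $3/4$. On this event $k\ge\lambda_z/32$, so $g(k,e_z)\ge cg(\lambda_z,e_z)$.

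If the event of Lemma 3 also occurs, scale $D'_z$ down so that its conditional mean is exactly $cg(\lambda_z,e_z)$. This preserves the variance bound. In all other cases put $D'_z=0$. Then

$$
\mathbb E\sum_zD'_z\ge c\Gamma,\qquad\mathbb E\Big(\sum_zD'_z\Big)^2\le C(\Gamma+\Gamma^2)\le C\Gamma^2.
$$

By the Paley–Zygmund inequality, $\sum_zD_z\ge c\Gamma$ with probability at least $c$. Since $\mathbb E\sum_z\sigma_z^2\le CM$, Markov's inequality lets us also require $\sum_z\sigma_z^2\le CM$, at the cost of half of this probability.

Condition on counts and cuts with these two properties. By Lemma 2 and $M\le\Gamma^2$, the sum $\sum_zT_z$ has mean $\sum_zD_z$ and second moment at most

$$
9\Big(\sum_zD_z\Big)^2+2\sum_z\sigma_z^2\le C\Big(\sum_zD_z\Big)^2.
$$

A second application of Paley–Zygmund gives $\sum_zT_z\ge c\Gamma$ with probability at least $c$.

*Amplification.* For a small enough $c_1$, the test thus has power at least some $c_0>0$ for all large $\Lambda$. Neither constant depends on $\Lambda$. Repeat the test $\lceil2/c_0\rceil$ times and reject if any repetition does. The power is then at least $0.86$. Choose $\Lambda$ so that the probability of a false rejection is at most $0.1$. Finally, $Cn$ samples supply all Poisson draws except with probability $0.1$. ∎

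### 5.3 The Lower Bound

From now on $X\in\{-1,1\}$. To prepare for Sect. 5.4, we allow $Y\in\mathbb R^q$ with $q\in\{1,2\}$. For $q=2$ we take $K=1$ and let $S$ in Definition 1 range over axis-parallel rectangles. We write $\rho$ for the relevance in both cases.

**Lemma 4** (after [5, 6])**.** *Suppose that a test with $n$ samples distinguishes $\rho=0$ from $\rho\ge\varepsilon$ with error at most $1/20$. Then some test distinguishes $\rho=0$ from $\rho\ge2\varepsilon$ with error at most $1/10$ on all laws with continuous label marginals, using only the $n$ values of $(Z,X)$ and the coordinatewise ranks of the labels.*

*Proof.* Given a subset of $\mathbb N$ of size $qn$, use its first $n$ elements as values of the first label coordinate and its remaining elements, if any, as values of the second. Color the subset by the table of rejection probabilities, rounded to multiples of $0.01$, over all assignments of ranks and of values of $(Z,X)$. There are finitely many colors. By Ramsey's theorem, some infinite set has all its subsets of size $qn$ in one color. This color defines the new test.

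Given a law, divide each label coordinate into $\ell$ intervals of marginal probability $1/\ell$. Map the intervals increasingly to the first $\ell$ elements of the infinite set, using the next $\ell$ elements for the second coordinate. This preserves conditional independence and lowers $\rho$ by at most $4mK/\ell$. Ties occur with probability at most $qn^2/\ell$. Without ties, the rejection probabilities of the old test on the mapped sample and of the new test differ by at most $0.01$. Take $\ell$ large. ∎

A *block* is a random law of $(X,Y)$, with $Y$ in a fixed cube and with continuous label marginals. It is a *null block* if $X$ and $Y$ are independent in every realization. The *pattern* of $r$ samples from one realization consists of their values of $X$ and their label ranks.

Consider an alternative block and a null block, with pattern laws $P_r$ and $Q_r$ averaged over the realizations. The pair has *type* $(r_0,\delta)$ if

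$$
P_r=Q_r\quad(r<r_0),\qquad\chi^2(P_r\,\|\,Q_r)\le\delta^2C^r\quad(r\ge r_0).
$$

We only need $r_0\in\{3,4\}$.

Take $s$ *slots*. Each is assigned to a context and has its own cube, and the cubes are placed one after another along the diagonal of the label space. Independently, each slot is filled as follows.

- With probability $H/s$ it is *heavy*. It has weight $1$ and carries a realization of the null block.
- With probability $L/s$ it is *light*. It has weight $\lambda$. It carries a realization of the null block in scenario 0 and of the alternative block in scenario 1.
- Otherwise it is empty.

One additional slot has weight $2n$ and carries a fair $X$ with an independent uniform label. Dividing by the total weight $W$ gives a random law of $(Z,X,Y)$.

**Lemma 5.** *Suppose that $n\ge200$ samples suffice for error $1/20$, and that $0<H\le n$. Suppose that scenario 0 always has $\rho=0$. Suppose also that, for an absolute $c_2>0$ and every $\lambda>0$, scenario 1 has $W\rho\ge c_2\lambda L$ with probability at least $0.95$. If the blocks have type $(r_0,\delta)$ and $\varepsilon\le c_2/160$, then*

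$$
n\ge cL/\varepsilon\qquad\text{or}\qquad\delta L\,(n\varepsilon/L)^{r_0}\ge c\sqrt H.
$$

*Proof.* Put $\lambda=160n\varepsilon/(c_2L)$. If $\lambda>1$, the first conclusion holds, so assume $\lambda\le1$. We have $\mathbb EW\le4n$, and thus $W\le80n$ with probability at least $0.95$. Scenario 1 therefore has $\rho\ge2\varepsilon$ with probability at least $0.9$.

From each slot draw a Poisson number of samples, with mean equal to its weight. Reveal the counts and the patterns. With probability at least $0.99$ there are $n$ samples. A random selection of $n$ of them is an i.i.d. sample from the normalized law, to which we can apply Lemma 4. The revealed data in the two scenarios thus have total variation distance at least $1/2$, and hence $\chi^2$-divergence at least $1$.

In one slot, scenario 0 gives a pattern of size $r$ probability at least $(H/s)\exp(-1)Q_r/r!$. The two scenarios differ there by $(L/s)\exp(-\lambda)\lambda^r(P_r-Q_r)/r!$. The divergence for one slot is therefore at most

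$$
\frac{3L^2\delta^2}{sH}\sum_{r\ge r_0}\frac{C^r\lambda^{2r}}{r!}\le\frac{CL^2\delta^2\lambda^{2r_0}}{sH}.
$$

By independence, the total divergence is at most $\exp(CL^2\delta^2\lambda^{2r_0}/H)-1$. This gives the second conclusion. ∎

*Proof of the lower bound in Theorem 1.* By majority vote, some $n$ with $200\le n\le Cn^*$ suffices for error $1/20$. We show that $n\ge cn_j$ for $j=1,2,3$.

*First term.* We use the argument of Paninski [11]. Let $(Z,Y)$ be uniform on $\{1,\dots,m\}\times\{1,\dots,2K\}$. For independent random signs $\xi_{zi}$, set

$$
\mathbb E[X\mid z,y]=4\varepsilon(-1)^y\xi_{z,\lceil y/2\rceil}.
$$

Every such law has $\rho_K\ge\varepsilon$. Compare the mixture of their $n$-sample laws with the case of an independent fair $X$. With an independent copy $\xi'$ of the signs,

$$
1+\chi^2=\mathbb E\Big(1+\frac{16\varepsilon^2}{mK}\sum_{z,i}\xi_{zi}\xi'_{zi}\Big)^n\le\exp\Big(\frac{128n^2\varepsilon^4}{mK}\Big).
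$$

Hence $n\ge cn_1$.

*Second term.* If $mK\le C$ or $\varepsilon<1/(mK)$, then $n_2\le Cn_1$. Assume that neither holds.

In the alternative block, $Y$ is uniform on $[-1,1]$ and $X=\xi\operatorname{sign}Y$, with one random sign $\xi$ per realization. In the null block, $X$ is an independent fair sign. Reflecting the label nearest to zero changes its value of $X$ and leaves all ranks unchanged. Together with the symmetry $\xi\mapsto-\xi$, this shows that $P_r=Q_r$ for $r\le2$. Also $P_r\le2^rQ_r$, so the type is $(3,1)$.

Use $n+K$ slots per context, with $H=n$ and $L=mK$. Place the additional slot in any context. Since $X$ is fair in every slot, scenario 0 has $\rho=0$.

Let $L_z$ count the light slots of context $z$. Taking one half of each of up to $K$ light slots per context shows that $W\rho\ge\frac\lambda4\sum_z\min(K,L_z)$ in scenario 1. Each $L_z$ has mean $K$ and variance at most $K$. So the sum has mean at least $m(K-\sqrt K/2)\ge mK/2$ and variance at most $mK$. By Chebyshev's inequality, Lemma 5 applies. It gives $n\ge c\min(mK/\varepsilon,n_2)=cn_2$.

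*Third term.* If $m\le C$, then $n_3\le m/\varepsilon\le Cn_1$, so let $m$ be large. We now give each slot its own context. The marginal of $X$ may then vary between slots, which lets us match one more sample.

Let $Y$ be uniform on $[0,1]$, and describe a block by the random function $b(y)=\mathbb E[X\mid Y=y]$. Put $\gamma=8/(8+3K^2)\le8/11$. With a uniform phase $\phi$ and a fair sign $\xi$, choose $b$ as follows.

| Probability | Alternative block | Null block |
|---|---|---|
| $1-\gamma$ | $\cos(2\pi Ky+\phi)$ | $0$ |
| $\gamma$ | $\xi\cos^2(\pi y)$ | $\xi/2$ |

Sort $r$ samples by their labels. The pattern law is determined by the Walsh coefficients $\mathbb E\prod_{j\in A}b(Y_{(j)})$, for $A\subseteq\{1,\dots,r\}$. Those with odd $|A|$ vanish in both blocks, by symmetry.

Let $r=3$. The three pair coefficients of the null block equal $\gamma/4$. With $G(y)=\int_0^yb$, the coefficient of $\{1,3\}$ is

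$$
6\,\mathbb E\int_0^1G(y)\big(G(1)-G(y)\big)\,dy.
$$

For the alternative block, this equals

$$
-(1-\gamma)\frac3{2\pi^2K^2}+\gamma\Big(\frac14+\frac9{16\pi^2}\Big)=\frac\gamma4.
$$

The three pair coefficients sum to $3\,\mathbb EG(1)^2=3\gamma/4$. The other two agree by the symmetry $y\mapsto1-y$. So all three equal $\gamma/4$, and $P_r=Q_r$ for $r\le3$.

For general $r$, consider the oscillating function and a set $A$ of positive even size. Condition on $\phi$ and on which of the $K$ periods each label falls into. If a sample indexed by $A$ is alone in its period, the product has mean zero. The same holds if $A$ indexes two samples that share a period containing no other sample.

A nonzero contribution thus requires that at most $r-2$ periods are occupied. This has probability at most $\binom r2(r/K)^2\le r^4/K^2$. Each coefficient of $P_r-Q_r$ is therefore at most $r^4/K^2+2\gamma$ in absolute value. The law $Q_r$ dominates $1-\gamma$ times the uniform law, so Parseval's identity gives

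$$
\chi^2(P_r\,\|\,Q_r)\le\frac{2^r}{1-\gamma}\Big(\frac{r^4}{K^2}+2\gamma\Big)^2\le\frac{C^r}{K^4}.
$$

Hence the type is $(4,K^{-2})$.

Take $s=m-1$, $L=s/2$ and $H=\min(s/2,n)$, and give the last context to the additional slot. Scenario 0 has $\rho=0$. In an oscillating light slot, one of the sets $\{b>0\}$ and $\{b<0\}$ consists of $K$ intervals. So this slot contributes at least $\lambda/(2\pi)$ to $W\rho$. For large $m$, at least $L/5$ such slots exist with probability at least $0.95$.

Lemma 5 now gives

$$
n\ge\frac{cm}\varepsilon\qquad\text{or}\qquad\frac{(n\varepsilon)^4}{m^3K^2}\ge c\sqrt{\min(m,n)}.
$$

In either case $n\ge cn_3$. ∎

### 5.4 Two-Dimensional Labels

Corollary 1 depends on the label being scalar.

**Theorem 2.** *Let $Y\in\mathbb R^2$, let $X$ be binary, and use axis-parallel rectangles in Definition 1. For $\varepsilon$ below an absolute constant, the sample complexity is at least $c\,m^{6/7}\varepsilon^{-8/7}$. In particular, for large $m$ and $\varepsilon=m^{-3/8}$ it is at least $c\,m^{9/7}$, while $n^*(m,1,\varepsilon)\le C\,m^{5/4}$.*

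*Proof.* The lower bound $c\sqrt m/\varepsilon^2$ carries over from scalar labels. It suffices if $m\le C$ or $\varepsilon<1/m$, so assume that neither holds.

We use the instance of [5]. Each sample has label $Y=(\zeta_1t,\zeta_2(1-t))$, where $t$ is uniform on $[0,1]$ and $\zeta_1,\zeta_2$ are fair signs, all independent. In the alternative block $X=\xi\zeta_1\zeta_2$, with one random sign $\xi$ per realization. In the null block $X$ is an independent fair sign.

Consider three samples. Flipping $\zeta_1$ in the sample with the smallest $t$ changes its value of $X$ and no rank. The same holds for $\zeta_2$ in the sample with the largest $t$. Together with $\xi\mapsto-\xi$, these maps generate all sign changes of the three values of $X$. Hence $P_r=Q_r$ for $r\le3$. Since $P_r\le2^rQ_r$, the type is $(4,1)$.

Arrange the slots as for the second term above, with $K=1$. One quadrant of a light slot contributes $\lambda/8$ to $W\rho$. Lemma 5 gives $n\ge c\min(m/\varepsilon,\ m^{6/7}\varepsilon^{-8/7})$, and the second term is the smaller one. ∎

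## 6 Application: Coverage-Based Feature Selection

Theorem 1 gives a finite-sample guarantee for the search for relevant features when the conditioning sets have bounded size.

**Corollary 2.** *Suppose that each of $p$ ordered features takes at most $v$ values, and let $Y$ be any real label. Fix integers $s\ge0$ and $K\ge1$, and let $0<\varepsilon\le\varepsilon_0$ and $0<\alpha<1$. From*

$$
C\,n^*(v^s,K,\varepsilon)\,\big((s+1)\log(p+1)+\log(1/\alpha)\big)
$$

*samples one can select a set of features that, with probability at least $1-\alpha$, has both of the following properties.*

1. *It contains no irrelevant feature.*
2. *It contains every feature with $\rho_K\ge\varepsilon$ given some set of at most $s$ other features.*

*Proof.* There are at most $(p+1)^{s+1}$ pairs $(i,R)$ with $|R|\le s$. For each pair, take the majority vote of the test of Theorem 1 over independent batches. Select $i$ if some vote involving it as the candidate rejects. Hoeffding's inequality and a union bound give the claim. ∎

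For fixed $K$ and $\varepsilon$, a single test needs only $O(m^{6/7})$ samples. Damage to coverage can thus be detected while most contexts have not been observed at all.

## 7 Conclusion

We determined, up to absolute constants, the sample complexity of testing coverage relevance for a real feature and a real label given a finite context. For prediction intervals it equals that of binary classification, although no finite list of moments captures relevance. Formula (1) gives the additional cost of prediction sets with several intervals. For two-dimensional labels we proved a polynomial gap, but not the exact rate. That rate remains open, as does the extension to continuous contexts under smoothness assumptions. We have not optimized the constants or evaluated the test empirically.
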